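# Size-Independent Stability of Bounded Stationary Gains in Multi-Agent LQR: The Critical Dimension Is Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed policy gradient methods for the structured linear quadratic regulator (LQR) seek stationary gains. Truncating their communication and rollouts is justified when the closed loop decays at a rate independent of the number $N$ of agents. We determine in which spatial dimensions stationarity forces this property. We consider decoupled, uniformly controllable agents of bounded density, with finite-range interactions, self-sensing, and uniformly positive definite weights and initial second moment. No homogeneity, periodicity or weak coupling is assumed.

On a line or in the plane, every stabilizing gain with bounded entries and bounded gradient entries is exponentially stable uniformly in $N$. For scalar agents the bound on the gain is unnecessary. At such gains, costs from $O(\log^2(1/\epsilon))$ agents give each local gradient to accuracy $\epsilon$.

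In three dimensions both conclusions fail. We construct a bounded strict local minimizer with stability margin $N^{-1/2}$, the smallest possible order. At this gain, truncated local costs have constant gradient bias unless they involve $\Omega(N)$ agents and $\Omega(\sqrt N)$ time steps. In four dimensions even the unique global minimizer can have a vanishing margin.

## I. Introduction

Structured LQR is nonconvex, and policy gradient methods for it generally aim at stationary points [1], [3], [4]. As in the centralized theory [2], their stability guarantees come from compact sublevel sets of the cost. This argument weakens as the network grows. The cost is of order $N$, and moving the pole of a single agent to $1-1/N$ adds only $O(N)$ to it. A bound on the cost per agent therefore gives no uniform margin in a heterogeneous network, even on a line.

Jing, Bai, George, Chakrabortty and Sharma [1] address scalability with local costs that reproduce the exact partial gradients. The information needed to evaluate these costs defines a *learning graph*. This graph is complete whenever the sensing graph is strongly connected. They suggest discarding distant agents, by analogy with networked Markov decision processes [5]. For LQR, the validity of this truncation depends on how fast the closed loop decays. We ask whether it is valid at the gains that the algorithms are trying to find. The contributions are as follows.

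(i). In dimension at most two, bounded gains and bounded partial gradients imply size-independent exponential stability of a stabilizing gain (Theorem 1). The gradients need not be small. For scalar agents the result covers every stationary point, and hence every optimal gain.

(ii). In any dimension, the same hypotheses give a cost within a constant factor of the centralized optimum and a margin of order at least $N^{-1/2}$ (Theorem 2).

(iii). The dimension threshold and the exponent $1/2$ are both sharp (Theorem 3).

(iv). At the gains covered by (i), the learning graph can be truncated to a size-independent degree. In the three-dimensional example, truncation to a sublinear number of agents leaves a constant bias (Theorem 4).

These results compare with earlier work as follows.

(i). Olsson et al. [6] derive spatial decay of value functions for gains with given exponential stability constants. Yan and Shen [7] assume exponential decay along the iterates and verify it under weak interaction or low connectivity. We derive uniform stability from first-order information.

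(ii). The near-optimal local controllers in [8]–[10] are built from the centralized solution or from localized responses, with a sufficiently large range. We fix an arbitrary finite-range sensing graph and treat all bounded stationary gains.

(iii). Kashyap and Lessard [11] prove robustness margins for optimal decentralized controllers on acyclic graphs. The dimension-dependent limitations in [12], [13] concern relative feedback on lattices. Our agents measure their own states and could stabilize themselves with a uniform margin. In our examples, optimization itself removes the margin.

(iv). The planar proof borrows the IMS localization formula [15] and the hole-filling and self-improvement ideas of elliptic regularity [16], [17]. The examples use a discrete version of enhanced dissipation by rough shear flows [18], [19]. All the versions needed here are proved.

Section II formulates the problem. Section III states the stability results, and Section IV applies them to learning. Section V concludes. Proofs are in the Appendix.

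**Notations.** The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\rho(\cdot)$ is the spectral radius. The sup-norm distance between the positions of agents $i,j$ is $|i-j|$, and $\mathcal B(i,T)=\{j:|i-j|\le T\}$. A block matrix has *range* $r$ if its $(i,j)$ block vanishes whenever $|i-j|>r$. The projection onto the states, or inputs, of a set $U$ of agents is $\Pi_U$. A function on agents also denotes the corresponding diagonal matrix. Constants $C$ may change between occurrences and never depend on $N$.

## II. Multi-Agent LQR on Spatial Networks

A set $\mathcal V$ of $N$ agents is placed in $\mathbb R^d$, with dynamics
$$x_i(t+1)=A_ix_i(t)+B_iu_i(t),\qquad x_i\in\mathbb R^{n_i}.$$
Let $A,B$ be the corresponding block diagonal matrices. A directed sensing graph defines the space $\mathbb K$ of structured gains: $K_{ij}=0$ unless agent $i$ senses agent $j$. The $i$-th block row of $K$ is $K_i$. For $u=-Kx$, put $F=A-BK$ and
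$$J(K)=\mathbb E\sum_{t\ge0}\big(x(t)^\top Qx(t)+u(t)^\top Ru(t)\big),\qquad \Sigma_0=\mathbb E[x(0)x(0)^\top].$$
A discount factor $\gamma$ is absorbed by replacing $(A,B)$ with $\sqrt\gamma(A,B)$. Gradients are taken with respect to the free entries of $K$.

**Assumption 1.** For a constant $b\ge1$:

**A:** Every unit cube contains at most $b$ agents. Every agent senses itself, and sensing edges have length at most one. The matrices $Q,\Sigma_0$ have range one, and $R$ is block diagonal.

**B:** We have $n_i,\|A_i\|,\|B_i\|\le b$ and $B_i^\top B_i\succeq b^{-1}I$. The eigenvalues of $Q,R,\Sigma_0$ lie in $[b^{-1},b]$.

**C:** There are matrices $\Lambda_i,L_i$ of norm at most $b$ such that
$$\Lambda_iB_i=0,\qquad A_i+A_i\Lambda_i-\Lambda_iA_i=B_iL_i. \tag{1}$$

Condition C is our uniform form of controllability. Every controllable pair admits a solution of (1). Indeed, in Brunovský form [14], a gain $K_i^0$ turns $S_i=A_i-B_iK_i^0$ into a collection of delay chains whose first coordinates span the range of $B_i$. Let $\Lambda_i$ multiply the coordinate of delay $k$ by $k$. Then $\Lambda_iS_i-S_i\Lambda_i=S_i$, so (1) holds with $L_i=K_i^0(I+\Lambda_i)$.

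Thus C holds for agents drawn from any finite list of controllable types. It also holds for the double integrators simulated in [1], with $\Lambda_i=\left(\begin{smallmatrix}I&0\\-I&0\end{smallmatrix}\right)$.

**Assumption 2.** The gain $K\in\mathbb K$ is stabilizing, and $\|\nabla_{K_i}J(K)\|_F\le g$ for every $i$. In addition, either

(a) $\|K_i\|\le\kappa$ for every $i$, or

(b) every agent is scalar.

Stationary points correspond to $g=0$. No stability margin and no bound on $J(K)$ is assumed. In results under these assumptions, constants depend only on $b,d,g$, and on $\kappa$ in case (a).

## III. Stability at Stationary Points

### A. A Local Scaling Identity

Let $Q_K=Q+K^\top RK$ and
$$P=\sum_{t\ge0}F^{t\top}Q_KF^t,\qquad \Sigma=\sum_{t\ge0}F^t\Sigma_0F^{t\top},\qquad \Sigma_1=\Sigma-\Sigma_0 .$$
Write $\Lambda=\operatorname{diag}(\Lambda_i)$ and $L=\operatorname{diag}(L_i)$. The direction
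$$\dot K^{(i)}=\Pi_i(K-L)+K\Pi_i\Lambda$$
belongs to $\mathbb K$. Put $\partial_i=\frac12\langle\nabla J(K),\dot K^{(i)}\rangle$.

**Lemma 1.** Under Assumption 1, every stabilizing $K\in\mathbb K$ satisfies
$$\partial_i=\operatorname{tr}(\Sigma_1P)_{ii}+\operatorname{tr}\big(\Lambda(\Sigma_0P-\Sigma Q)\big)_{ii}+\mathbb E\sum_{t\ge0}u_i^\top R_i(u_i+L_ix_i). \tag{2}$$

A mode with relaxation time $\tau$ contributes about $\tau$ to the cost and about $\tau^2$ to $\operatorname{tr}(\Sigma_1P)$. Identity (2) suggests that such a mode must be shared by at least of order $\tau^2$ agents. A signal reaches only $O(\tau^d)$ agents in time $\tau$, so $d=2$ is borderline. The proof must handle this borderline case, and also the fact that the local terms $\operatorname{tr}(\Sigma_1P)_{ii}$ have no definite sign.

### B. Main Results

**Theorem 1.** Let $d\le2$. Under Assumptions 1 and 2,
$$\|(A-BK)^t\|\le Ce^{-t/C}\qquad\text{for all }t\ge0. \tag{3}$$

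**Theorem 2.** In every dimension, Assumptions 1 and 2 imply
$$J(K)\le CN,\qquad 1-\rho(A-BK)\ge \frac1{C\sqrt N}.$$

Every controller costs at least $N/b^2$. The first bound therefore places $J(K)$ within a constant factor of the centralized optimum.

**Theorem 3.** For $d\in\{3,4\}$ there are arbitrarily large networks of identical second-order agents that satisfy Assumption 1 with a fixed $b$. They have stabilizing stationary gains $K^\circ$ with $\|K_i^\circ\|\le1$ and the following properties.

(i). For $d=3$, the Hessian of $J$ on $\mathbb K$ at $K^\circ$ is at least $\frac12I$, and $\rho(A-BK^\circ)=1-N^{-1/2}$.

(ii). For $d=4$, every stabilizing $K\in\mathbb K$ satisfies $J(K)\ge J(K^\circ)+\frac14\|K-K^\circ\|_F^2$, and $\rho(A-BK^\circ)=1-N^{-1/3}$.

**Transients.** Bound (3) controls transient amplification as well as eigenvalues. It gives a size-independent $H_\infty$ norm from state disturbances to states. In particular, it excludes string instability.

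**Remark 1.** The proofs use the gradient only through an upper bound on $\partial_i$. In Brunovský coordinates, with $K^0=\operatorname{diag}(K_i^0)$,
$$\dot K^{(i)}=\Pi_i(K-K^0)+(K-K^0)\Pi_i\Lambda.$$
A small step along $-\dot K^{(i)}$ increases no entry of $K-K^0$ in magnitude. Hence a local minimizer under entrywise limits on $K-K^0$ has $\partial_i\le0$. Theorems 1 and 2 therefore also hold for these gain-limited optimal designs, with $\kappa$ determined by the limits.

## IV. Application to the Learning Graph

Split the stage cost as $\sum_k\varphi_k(x,u)$. Here $\varphi_k$ is any quadratic form of norm at most $b$ in the variables of $\mathcal B(k,1)$. One choice is $\varphi_k=x_k^\top(Qx)_k+u_k^\top R_ku_k$. An agent that collects costs from a set $U$ during $T$ steps observes, in expectation,
$$J_{U,T}(K)=\mathbb E\sum_{t<T}\sum_{k\in U}\varphi_k(x(t),u(t)).$$

**Theorem 4.** (i). Under the hypotheses of Theorem 1, every $K'\in\mathbb K$ with $\max_i\|K_i'-K_i\|\le1/C$ satisfies (3). Moreover, for all $i$ and $T\ge1$,
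$$\|\nabla_{K_i}J_{\mathcal B(i,T),T}(K')-\nabla_{K_i}J(K')\|_F\le Ce^{-T/C}.$$

(ii). In the networks of Theorem 3(i), for all large $N$, the following holds for at least half of the agents $i$. Suppose that $U\supseteq\mathcal B(i,C)$ and $C\le T\le\infty$. If $|U|\le N/C$ or $T\le\sqrt N/C$, then
$$\|\nabla_{K_i}J_{U,T}(K^\circ)\|_F\ge1/C,\qquad\text{although }\nabla J(K^\circ)=0.$$

**Communication and Horizon.** At the gains in (i), gradient bias $\epsilon$ is achieved with horizon $O(\log(1/\epsilon))$ and a learning graph of degree $O(\log^2(1/\epsilon))$. This holds even when the sensing graph is strongly connected.

In (ii), a nondegenerate local minimizer is not even an approximate fixed point of the truncated gradient method. Since discounting can be absorbed into the dynamics, this occurs for every discount factor. The geometric truncation bias of [5] therefore does not extend to LQR with size-independent constants.

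## V. Conclusion

Under Assumption 1, bounded stationary gains are uniformly stable on all networks of dimension $d$ if and only if $d\le2$. The same threshold governs size-independent truncation of the learning graph at these gains.

Three questions remain open. We have not removed the gain bound for higher-order agents. The three-dimensional example is proved to be only a local minimizer. Finally, Theorem 4(i) applies near every gain satisfying Assumption 2, but we do not show that the iterates of a given algorithm stay in that region.

## VI. Appendix

### A. Analysis for Planar Networks

*Proof of Lemma 1:* By (1), the direction $\dot K=\dot K^{(i)}$ induces
$$\dot F=\Pi_i(I-\Lambda)F+F\Pi_i\Lambda .$$
Differentiating the Lyapunov equation for $P$ gives
$$\partial_i=\operatorname{tr}(\dot K\Sigma K^\top R)+\operatorname{tr}(\dot F\Sigma F^\top P).$$
Substitute $F\Sigma F^\top=\Sigma_1$ and $F^\top PF=P-Q_K$. The two terms $\operatorname{tr}(\Pi_i\Lambda\Sigma K^\top RK)$ cancel, and (2) remains. ∎

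We take $d=2$, which includes $d=1$. Since $BK=A-F$,
$$b^{-1}I\preceq Q_K\preceq C(I+F^\top F). \tag{4}$$
Define
$$W_r=\sum_{t=0}^r(t+1)\big(F^{t\top}F^t+F^tF^{t\top}\big),\qquad W=W_\infty,$$
$$\mu_i=\operatorname{tr}W_{ii},\qquad w(U)=\|\Pi_UW\Pi_U\|.$$
The matrix $W_r$ has range $2r$. The set function $w$ is monotone and subadditive, and $w(U)\le\sum_{i\in U}\mu_i$. Our goal is to bound $\|W\|$. Write $U^{+r}$ for the set of agents within distance $r$ of $U$.

**Lemma 2.** If $x$ is supported in $U$ and $r\ge1$ is an integer, then
$$x^\top Wx\le\big(1+16r^{-2}w(U^{+r})\big)\,x^\top W_rx .$$

*Proof:* For $0\le k\le r/2$ and $t>r$, we have $t+1\le2(t-k+1)$. The vectors $F^kx$ and $F^{k\top}x$ are supported in $U^{+r}$. Hence
$$x^\top(W-W_r)x\le2w(U^{+r})\big(\|F^kx\|^2+\|F^{k\top}x\|^2\big).$$
Average over these $k$ with weights $k+1$, whose sum is at least $r^2/8$. ∎

Fix $c\in(0,10^{-5}]$, to be chosen depending only on $b$. For $r\in\{1,2,4,\dots\}$, an *$r$-square* is the set of agents in a half-open cell of the grid $r\mathbb Z^2$. Call an $r$-square $D$ *heavy* if $w(D)>cr^2$. Let $H_r$ be the union of the heavy $r$-squares, and put $Z_r=H_r^{+r}$.

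If $x$ vanishes on $H_r$, then
$$x^\top W_rx\le25cr^2\|x\|^2, \tag{5}$$
because $W_r$ couples each square to at most 25 squares. If $x$ is also supported in a ball of radius $T$, subadditivity gives
$$x^\top Wx\le4c(r+T)^2\|x\|^2. \tag{6}$$

Let $h$ be the least power of two with $\|W\|\le ch^2$. Since $\|W\|\ge2$, we have $h\ge16$. No square of side at least $h$ is heavy.

Some square of side $h/16$ is heavy. Otherwise, (5), Lemma 2 and $ch^2<4\|W\|$ would give
$$\|W\|\le25c(h/16)^2+400c\|W\|<\|W\|.$$
Choose an agent $o$ in such a square, and define
$$\omega_i=e^{-|i-o|/h},\qquad \omega_D=\max_{i\in D}\omega_i,\qquad V_r=r^2\sum_{D\text{ heavy }r\text{-square}}\omega_D^2 .$$
For a fixed $r$ with $H_r\neq\varnothing$, put
$$\chi_i=\omega_i\,e^{-\operatorname{dist}(i,Z_r)/r},\qquad \mathcal M=\sum_i\chi_i^2\mu_i .$$

**Lemma 3.** With constants depending only on $b$,
$$\Big|\sum_i\chi_i^2\operatorname{tr}(\Sigma_1P)_{ii}-\operatorname{tr}(\chi\Sigma_1\chi P)\Big|\le Cc\,\mathcal M, \tag{7}$$
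$$\mathcal M\le C\Big(\operatorname{tr}(\chi\Sigma_1\chi P)+\sum_i\chi_i^2\Big). \tag{8}$$

*Proof:* Put $\delta_{ij}=|\chi_i-\chi_j|/\max(\chi_i,\chi_j)$. We always have $\delta_{ij}\le\min(1,2|i-j|/r)$. If $j\in Z_r$, and either $i\in Z_r$ or $\chi_j\le\chi_i$, then also $\delta_{ij}\le|i-j|/h$.

Let $U\subseteq\mathcal B(i,T)$, and suppose that $\delta_{ij}\le T/h$ for $j\in U\cap H_r$. Let $\Theta$ be diagonal with entries $\delta_{ij}1_{j\in U}$. Then
$$\Theta W\Theta\preceq49cT^2I. \tag{9}$$
Indeed, the part of $W^{1/2}\Theta$ supported on $H_r$ has norm at most $\sqrt c\,T$. By (6), the remaining part has norm at most $2\sqrt c(r+T)\min(1,2T/r)\le6\sqrt c\,T$.

*Proof of (7).* The numbers $\operatorname{tr}((\Sigma_1)_{ij}P_{ji})$ are symmetric in $i,j$. The difference in (7) therefore equals
$$\tfrac12\sum_{i,j}(\chi_i-\chi_j)^2\operatorname{tr}((\Sigma_1)_{ij}P_{ji}).$$
Its magnitude is at most
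$$\sum_i\chi_i^2\sum_{j:\chi_j\le\chi_i}\delta_{ij}^2\big(\|P_{ji}\|_F^2+\|(\Sigma_1)_{ji}\|_F^2\big).$$

Fix $i$. Divide the inner sum into shells: $|i-j|\le4$ for $T=4$, and $T/2<|i-j|\le T$ for $T=8,16,\dots$. The matrix $F^{t\top}Q_KF^t$ has range $2t+2$. On shell $T$ we may thus replace $P$ by
$$P^{[T]}=\sum_{t+1\ge T/4}F^{t\top}Q_KF^t\preceq CW/T,$$
where we used (4). Apply (9) to the agents of this shell with $\chi_j\le\chi_i$. Their contribution is
$$\|\Theta P^{[T]}\Pi_i\|_F^2\le\|\Theta P^{[T]}\Theta\|\operatorname{tr}P^{[T]}_{ii}\le Cc\,T\operatorname{tr}P^{[T]}_{ii}.$$
The sum over $T$ is at most $Cc\mu_i$. The same argument applies to $\Sigma_1$, which proves (7).

*Proof of (8).* Put
$$X=\sum_{s\ge0,\,t\ge1}\|F^s\chi F^t\|_F^2\le b^2\operatorname{tr}(\chi\Sigma_1\chi P).$$
In block column $i$, keep only the pairs $1\le t\le s$. If $i\notin Z_r$, require also $t\le r$. For each retained pair,
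$$\|F^s\chi F^t\Pi_i\|_F^2\ge\tfrac12\chi_i^2\|F^{s+t}\Pi_i\|_F^2-\|F^s(\chi-\chi_i)F^t\Pi_i\|_F^2 .$$
Inequality (9) applies to $U=\mathcal B(i,t)$, because either $i\in Z_r$ or $U\cap H_r=\varnothing$. Since $\sum_{s\ge t}F^{s\top}F^s\preceq W/(t+1)$,
$$\sum_{s\ge t}\|F^s(\chi-\chi_i)F^t\Pi_i\|_F^2\le49c\,t\sum_j(\chi_i^2+\chi_j^2)\|(F^t)_{ji}\|_F^2 .$$
These errors sum to at most $49c\mathcal M$.

Each $k\ge2$, with $k\le r$ if $i\notin Z_r$, equals $s+t$ for $\lfloor k/2\rfloor\ge(k+1)/4$ retained pairs. For $i\notin Z_r$, Lemma 2 and (6) give $\mu_i\le2\operatorname{tr}(W_r)_{ii}$. Repeat the argument for $F^\top$, which has the same $W$, and add the two estimates:
$$2X\ge\frac18\Big(\frac{\mathcal M}2-\sum_i\chi_i^2\operatorname{tr}(W_1)_{ii}\Big)-98c\mathcal M .$$
Finally, $\|F\chi\|_F^2\le e^4\|\chi F\|_F^2\le e^4X$. The sum involving $W_1$ is therefore at most $C(X+\sum_i\chi_i^2)$, and (8) follows. ∎

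**Lemma 4.** Under Assumption 2, for sufficiently small $c$ and every dyadic $r$,
$$\sum_{i\in Z_r}\omega_i^2\mu_i\le C_1V_r . \tag{10}$$

*Proof:* We may assume $H_r\ne\varnothing$, so $r\le h/2$. The direction $\dot K^{(i)}$ has a bounded number of nonzero block rows, and $\|\dot K^{(i)}\|_F\le C\|\dot F\|_F\le C\sqrt{\mu_i}$. Hence, for every $\varepsilon>0$,
$$\partial_i\le Cg\sqrt{\mu_i}\le\varepsilon\mu_i+C_\varepsilon .$$
We claim that
$$\operatorname{tr}(\chi\Sigma_1\chi P)\le C(c+\varepsilon)\mathcal M+C_\varepsilon\sum_i\chi_i^2, \tag{11}$$
where the first constant depends only on $b$.

*Case (a).* We have $u_i^\top R_i(u_i+L_ix_i)\ge-C\|x_i\|^2$. Thus (2) gives
$$\operatorname{tr}(\Sigma_1P)_{ii}\le\partial_i+C\sum_{j\in\mathcal B(i,1)}\operatorname{tr}(P+\Sigma)_{jj}.$$
Split the series for $P+\Sigma$ at a time $t_0$. The initial part is bounded in terms of $t_0$, since $\|F\|$ is bounded. By (4), the tail contributes at most $C\mu_j/t_0$. Hence $\operatorname{tr}(P+\Sigma)_{jj}\le\varepsilon\mu_j+C_\varepsilon$. Multiply by $\chi_i^2$, sum, and use (7) and $\chi_i\le e^2\chi_j$ for $|i-j|\le1$. This gives (11).

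*Case (b).* Here $\Lambda=0$. With $\varrho_i=R_i/B_i^2$, the last term of (2) is
$$\varrho_i\,\mathbb E\sum_t\big(x_i(t+1)^2-A_ix_i(t)x_i(t+1)\big)\ge-\Xi_i(\Sigma_1)_{ii}-C,$$
where $\Xi_i=\varrho_i\max(|A_i|-1,0)$.

If $|A_i|>1$, stability forces $x_i(0)=-\sum_tA_i^{-t-1}B_iu_i(t)$. Cauchy–Schwarz then gives $\sum_tR_iu_i(t)^2\ge\varrho_i(A_i^2-1)x_i(0)^2$. Consequently $P\succeq\Xi+b^{-1}I$, and so $P-\Xi\succeq P/C$. By (2) and (7),
$$\operatorname{tr}\big(\chi\Sigma_1\chi(P-\Xi)\big)\le\sum_i\chi_i^2(\partial_i+C)+Cc\mathcal M,$$
which again gives (11).

For small $c$ and $\varepsilon$, (8) and (11) imply $\mathcal M\le C\sum_i\chi_i^2$. Since $r\le h/2$,
$$\sum_i\chi_i^2\le C\sum_{D\text{ heavy}}\omega_D^2\sum_ie^{-\operatorname{dist}(i,D)/r}\le CV_r .$$
As $\chi=\omega$ on $Z_r$, this proves (10). ∎

*Proof of Theorem 1:* We first show that
$$\sum_{s\ge16r,\ s\text{ dyadic}}V_s\le C_2V_r . \tag{12}$$

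*Step 1: most heavy squares are moderate.* Call a heavy $s$-square *moderate* if it and its eight neighbors all have $w\le\Gamma s^2$, where $\Gamma\ge1$. A square with $w>\Gamma s^2$ lies in $Z_s$, and its total $\mu$ exceeds $\Gamma s^2$. By (10), the heavy squares that are not moderate contribute at most $9e^2C_1V_s/\Gamma$ to $V_s$. Fix $\Gamma$ so that this is at most $V_s/2$.

*Step 2: a moderate square has a test vector in $Z_r$.* Let $D$ be a moderate $s$-square with $s\ge16r$. The set $(D\setminus Z_r)^{+r}$ avoids $H_r$ and lies in a ball of radius $2s$. By (6), its $w$-value is at most $36cs^2$. Lemma 2 and (5) give
$$w(D\setminus Z_r)\le25cr^2+14400c^2s^2\le cs^2/4 .$$
By subadditivity, there is a unit vector $x_D$ supported in $D\cap Z_r$ with $x_D^\top Wx_D\ge cs^2/4$. Since $w(D^{+s})\le9\Gamma s^2$, Lemma 2 at scale $s$ yields
$$x_D^\top W_sx_D\ge c_1s^2,\qquad c_1=\frac{c}{4(1+144\Gamma)}.$$

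*Step 3: counting eigenvalues.* Fix an $h$-square $U$, and let $\nu_s$ be the number of moderate $s$-squares in it. At least $\nu_s/9$ of them have the same grid indices modulo three. Their vectors $x_D$ are orthonormal and also $W_s$-orthogonal. Since $W\succeq W_s$, the compression of $W$ to $U\cap Z_r$ has at least $\nu_s/9$ eigenvalues of size at least $c_1s^2$. Summing a geometric series for each eigenvalue gives
$$\sum_{s\ge16r}s^2\nu_s\le\frac{12}{c_1}\sum_{i\in U\cap Z_r}\mu_i .$$
The weight $\omega$ varies by at most a factor $e$ on $U$. Multiply by $\omega_U^2$, sum over $U$, and use Step 1 and (10). This proves (12).

*Step 4: iteration.* Put $S_r=\sum_{k\ge0}V_{16^kr}$. By (12), $S_{16r}\le C_2(S_r-S_{16r})$. Hence $S_{16r}\le\theta S_r$ with $\theta=C_2/(1+C_2)<1$.

Write $h/16=16^kr_0$ with $r_0\in\{1,2,4,8\}$. By the choice of $o$,
$$\frac{h^2}{256}\le V_{h/16}\le\theta^kS_{r_0}\le\theta^k(1+C_2)V_{r_0}\le C\theta^k\sum_i\omega_i^2\le C\theta^kh^2 .$$
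Thus $k$, $h$ and $\|W\|$ are bounded independently of $N$. The matrix $Y=\sum_tF^{t\top}F^t$ then satisfies $I\preceq Y\preceq CI$ and $F^\top YF=Y-I\preceq(1-1/C)Y$. This gives (3). ∎

*Proof of Theorem 2:* Repeat the derivation of (11) with $\chi\equiv1$. The left side of (7) is then zero, so no planar estimate is needed. We obtain
$$\operatorname{tr}(\Sigma_1P)\le C\varepsilon\operatorname{tr}W+C_\varepsilon N.$$
On the other hand,
$$\operatorname{tr}W\le2bN+4\sum_kk\|F^k\|_F^2\le2bN+4b^2\operatorname{tr}(\Sigma_1P).$$
Hence $\operatorname{tr}W\le CN$. The cost bound follows from (4). The margin bound follows from $\operatorname{tr}W\ge\sum_k(k+1)\rho(F)^{2k}=(1-\rho(F)^2)^{-2}$. ∎

### B. A Rapidly Spreading Local Markov Chain

The examples need transition probabilities that decay faster than $t^{-2}$. An ordinary random walk achieves this only for $d\ge5$, so we add a shear acting at many scales.

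Let $d\in\{3,4\}$, $\ell=2^{4n}$ and $m=2^{7n}$, with $n$ large. The torus $\mathbb Z_m^{d-1}\times\mathbb Z_\ell$ has $N_0=m^{d-1}\ell$ sites. For $1\le a\le d-1$ and $z\in\mathbb Z_\ell$, put
$$\eta_a(z)=\frac12+\frac1{20}\sum_{\substack{2\le k\le4n\\k\equiv a\ (\mathrm{mod}\ d-1)}}2^{-k/4}\cos\frac{2\pi z}{2^k}\in\Big[\frac14,\frac34\Big].$$
Let $S$ be the lazy walk in $z$, which moves by $+1$ or $-1$ with probability $1/4$ each. Let $M_1$ increase each horizontal coordinate $a$ by one with probability $\eta_a(z)$, independently. The matrix $M=M_1S$ is doubly stochastic. Its diagonal is positive, and its nonzero entries are at least $4^{-d}$.

**Lemma 5.** Let $\alpha=11/5$ for $d=3$ and $\alpha=31/10$ for $d=4$. Then
$$(M^t)_{ij}\le C\big((t+1)^{-\alpha}+N_0^{-1}\big).$$
For large $n$, we also have $(M^t)_{ij}\ge1/(2N_0)$ whenever $t\ge\sqrt{N_0}$.

*Proof:* A horizontal Fourier transform decomposes $M$ into contractions $M_\xi=\sigma_\xi S$, where $\xi\in(-\pi,\pi]^{d-1}$ and
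$$\sigma_\xi(z)=\prod_a\big(1-\eta_a(z)+\eta_a(z)e^{\mathrm i\xi_a}\big).$$
Let $|\xi|$ be the sup norm, and put $\vartheta=\sum_a\xi_a\eta_a$. Then $|\sigma_\xi|\le1-|\xi|^2/C$ and $|\sigma_\xi-e^{\mathrm i\vartheta}|\le C|\xi|^2$.

We claim that, for $\xi\ne0$, $|\beta|\le\pi$ and every unit vector $f$,
$$\delta:=\|e^{\mathrm i\beta}f-M_\xi f\|\ge|\xi|^{8/7}/C. \tag{13}$$
Choose $a$ with $|\xi_a|=|\xi|$. Since $|\xi|\ge2\pi/m$, some index $k$ occurring in $\eta_a$ has $r=2^k$ comparable to $|\xi|^{-4/7}$. Thus $|\xi|r^{-1/4}$ is comparable to $r^{-2}$. It suffices to bound $\varepsilon=r\sqrt\delta$ from below, and we may assume $\varepsilon\le1$.

Let $\nabla$ denote the forward difference in $z$. From $\|M_\xi f\|\ge1-\delta$ and $0\preceq S\preceq I$ we get
$$|\xi|+\|\nabla f\|+\|f-Sf\|\le C\sqrt\delta.$$
It follows that $|\beta|+|\vartheta|\le C\sqrt\delta$ and $\|e^{\mathrm i(\beta-\vartheta)}f-Sf\|\le C\delta$.

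For real $\psi$ with $|\psi|\le1$, symmetry of $S$ gives $|\operatorname{Im}\langle\psi f,Sf\rangle|\le\|\nabla\psi\|_\infty\|\nabla f\|$. Pairing with $\psi f$ and taking imaginary parts therefore yields
$$\Big|\sum_z\psi(\beta-\vartheta)|f|^2\Big|\le C\big(\delta+\sqrt\delta\,\|\nabla\psi\|_\infty\big). \tag{14}$$
Summation by parts gives, for every frequency $\theta$ of $\mathbb Z_\ell$ with $0<|\theta|\le\pi$,
$$\Big|\sum_ze^{\mathrm i\theta z}|f(z)|^2\Big|\le C\sqrt\delta/|\theta|. \tag{15}$$

Put $\beta'=\beta-\frac12\sum_a\xi_a$. Taking $\psi=1$ in (14) and using (15),
$$|\beta'|\le C\delta+C|\xi|\sum_j2^{-j/4}\min(1,2^j/r)\le Cr^{-2}.$$
Now take $\psi=\cos(2\pi z/r)$. By (15),
$$\sum_z\psi\cos(2\pi z/2^j)|f|^2=\tfrac121_{j=k}+O\big(\sqrt\delta\,2^{\min(j,k)}\big).$$
Therefore (14) gives
$$\frac{|\xi|r^{-1/4}}{40}\le C\big(|\beta'|r\sqrt\delta+|\xi|r^{3/4}\sqrt\delta+\delta+\sqrt\delta/r\big)\le C\varepsilon r^{-2}.$$
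Hence $\varepsilon\ge1/C$, which proves (13).

Let $\delta_\xi\le1$ be the right side of (13). The resolvent of $M_\xi$ has norm at most $2/\delta_\xi$ on the annulus with radii $1-\delta_\xi/2$ and $1$. Cauchy's formula gives
$$\|M_\xi^t\|\le\min\big(1,\,2\delta_\xi^{-1}e^{-\delta_\xi t/2}\big). \tag{16}$$
Entrywise $|M_\xi^t|\le S^t$, and $S^t(z,z)\le C(t^{-1/2}+\ell^{-1})$. Splitting $M_\xi^t$ into three nearly equal powers gives, for $t\ge3$,
$$|M_\xi^t(z,z')|\le C(t^{-1/2}+\ell^{-1})\|M_\xi^{\lfloor t/3\rfloor}\|.$$
In the inverse Fourier transform, frequencies with $\delta_\xi\ge100\log t/t$ contribute $O(t^{-4})$. The remaining frequencies form a fraction at most $C((\log t/t)^{7/8}+m^{-1})^{d-1}$. Hence
$$(M^t)_{ij}\le C\big(\log t/t+\ell^{-2}\big)^{\alpha_0},\qquad \alpha_0=\tfrac12+\tfrac78(d-1)>\alpha .$$
Since $N_0=\ell^{2\alpha_0}$, this is the upper bound.

Finally, (16) and the spectral gap of $S$ give $\|M^t-N_0^{-1}\mathbf1\mathbf1^\top\|\le C\ell^2e^{-t/(C\ell^2)}$. The lower bound follows because $\sqrt{N_0}\ge\ell^{9/4}$. ∎

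### C. Construction of the Examples

*Proof of Theorem 3:*

*Step 1: the network.* Place a *main* agent $i$ and a *copy* $i'$ at each torus site, so $N=2N_0$. Map each cyclic coordinate to half its distance from zero. This places the agents in $\mathbb R^d$ with bounded density, and torus distance two becomes distance at most one.

Every agent is a delay chain, with state $x_k(t)=(y_k(t),y_k(t-1))$ and $y_k(t+1)=u_k(t)$. Condition (1) holds with $\Lambda_k=\operatorname{diag}(0,1)$ and $L_k=0$. Take $\Sigma_0=I$. A main agent $i$ senses the main agents in $\mathcal N_i=\{j:M_{ij}>0\}$. Its copy senses $i$ and itself.

Let $\tau=N^{1/2}$ for $d=3$ and $\tau=N^{1/3}$ for $d=4$, and put $\rho=1-1/\tau$. Define $K^\circ$ by
$$u=\Phi y,\qquad \Phi=\begin{pmatrix}\rho M&0\\I&0\end{pmatrix}.$$
Its closed loop has spectral radius $\rho$. The powers of $\Phi$ are nonnegative, with row sums at most one and column sums at most two. By Lemma 5, the entries of $\Phi^t$ are at most
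$$p_t:=C\rho^t\big((t+1)^{-\alpha}+N^{-1}\big).$$
Our choices of $\tau$ give $\sum_t(t+1)p_t\le C$. For $d=4$ they also give $\sum_t(t+1)^2p_t\le C$.

For random signals, write $\langle f,f'\rangle=\mathbb E\sum_{t\ge0}f(t)^\top f'(t)$, with norm $\|f\|$. Let $\bar y,\bar x$ be the trajectories under $K^\circ$, and put $P_0=\sum_s\Phi^{s\top}\Phi^s$. For $k\in\{0,1\}$,
$$0\le\sum_t\mathbb E\big[(P_0\Phi\bar y(t))_i\,\bar y_j(t-k)\big]\le2\sum_{s,t}p_{s+t+1}\le C. \tag{17}$$
Indeed, the nonzero summands are $(\Phi^s\mathbf e_i)^\top\Phi^{s+t+1}(\Phi^{t-k})^\top\mathbf e_j$, where the $\mathbf e_i$ are coordinate vectors.

*Step 2: the cost.* We construct a local matrix $G$ with bounded entries such that $\lambda=(P_0\Phi-G)\bar y$ satisfies
$$\sum_t\mathbb E[\lambda_k(t)\bar x_j(t)]=0\qquad\text{whenever $k$ senses $j$}. \tag{18}$$
Row $i'$ of $P_0\Phi$ is $\mathbf e_i^\top$. Give $G$ the same row, so that $\lambda_{i'}=0$.

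Let row $i$ of $G$ be supported on $\mathcal N_i$ and its copies. Put $\zeta(t)=(\bar y_{\mathcal N_i}(t),\bar y_{\mathcal N_i}(t-1))$. For $t\ge1$, each copy equals its main agent delayed by one step. Thus (18) is a square linear system for this row, with matrix
$$\operatorname{diag}(I,0)+\sum_{t\ge1}\mathbb E[\zeta(t)\zeta(t)^\top].$$
Keeping only $t=1$, its quadratic form at $(a,a')$ is at least
$$\|a\|^2+\|\rho M^\top a+a'\|^2\ge\tfrac13(\|a\|^2+\|a'\|^2),$$
where $a,a'$ are extended by zero. The right side of the system is bounded by (17). Hence $G$ exists and $\|G\|\le C$.

Put $v(t)=y(t+1)-\Phi y(t)$. For a small constant $q>0$, take $R=\frac q2I$ and
$$x(t)^\top Qx(t)=\|v(t-1)\|^2-2q\,v(t-1)^\top Gy(t-1)+\tfrac q2\|y(t-1)\|^2. \tag{19}$$
If $q\|G\|^2\le1/8$, this is at least $\frac12\|v(t-1)\|^2+\frac q4\|y(t-1)\|^2$. Assumption 1 therefore holds with $b$ depending only on $q$. The constants in the rest of this proof do not depend on $q$.

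Up to a term independent of the gain,
$$J=\|v\|^2-2q\langle v,Gy\rangle+q\|y\|^2 .$$

*Step 3: an exact comparison.* Let $K=K^\circ-\Delta\in\mathbb K$ be stabilizing, so that $v=\Delta x$. Put $\tilde y=y-\bar y$ and $\tilde x=x-\bar x$. Then $\tilde y(t+1)=\Phi\tilde y(t)+v(t)$ and $\tilde y(0)=0$. Consequently
$$\langle\tilde y,\bar y\rangle=\langle v,P_0\Phi\bar y\rangle. \tag{20}$$
By (18), $\langle\Delta\bar x,\lambda\rangle=0$. Expanding the cost gives
$$J(K)-J(K^\circ)=\|v\|^2-2q\langle v,G\tilde y\rangle+q\|\tilde y\|^2+2q\langle\Delta\tilde x,\lambda\rangle .$$
Every term is of second order in $\Delta$, so $K^\circ$ is stationary. Since $\|v\|^2\ge\mathbb E\|v(0)\|^2=\|\Delta\|_F^2$,
$$J(K)-J(K^\circ)\ge\tfrac12\|\Delta\|_F^2+\tfrac q2\|\tilde y\|^2+2q\langle\Delta\tilde x,\lambda\rangle. \tag{21}$$
Each column of $\Delta$ has a bounded number of nonzero entries. Thus, for every signal $f$,
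$$|\langle\Delta\tilde x,f\rangle|\le\|\tilde x\|\,\|\Delta^\top f\|\le C\|\tilde y\|\,\|\Delta\|_F\max_i\|f_i\|. \tag{22}$$
Also $\|\bar y_i\|^2\le\sum_tp_t\le C$, and hence $\|(G\bar y)_i\|\le C$.

*Step 4: global optimality for $d=4$.* The nonnegative row vector $(\Phi^s\mathbf e_i)^\top\Phi^{s+t+1}$ has sum at most two and entries at most $2p_{s+t+1}$. Therefore
$$\|(P_0\Phi\bar y)_i\|^2\le4\sum_{s,s',t}p_{\max(s,s')+t+1}\le C\sum_t(t+1)^2p_t\le C.$$
So $\max_i\|\lambda_i\|\le C$. Inequalities (21), (22) and Young's inequality give $J(K)-J(K^\circ)\ge(\frac12-Cq)\|\Delta\|_F^2$. A sufficiently small $q$ proves (ii).

*Step 5: the Hessian for $d=3$.* Superscripts $(1),(2)$ denote Taylor terms in $\Delta$. We must bound $\langle\Delta\tilde x^{(1)},\lambda\rangle$ from below. The signal $\lambda$ vanishes on copies, and main agents do not sense copies. In this term we may therefore set the copy rows of $\Delta$ to zero.

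The part involving $G\bar y$ is controlled as in (22), using only the main coordinates of $\tilde y^{(1)}$. By (20), the remaining part is $\langle\tilde y^{(2)},\bar y\rangle$. We show that
$$\langle\tilde y^{(2)},\bar y\rangle\ge-C\|\Delta\|_F^2. \tag{23}$$

Write $\Delta x(t)=\Delta_1y(t)+\Delta_2y(t-1)$. Only the response to the main part of $y(0)$ contributes to (23). On the main agents, this response obeys
$$Y_{t+1}=(\rho M+\Delta_1)Y_t+\Delta_2Y_{t-1},\qquad Y_0=I,\quad Y_{-1}=0.$$
Expand $(\rho M)^t$ as a sum of positive weights of paths. A *window* $\mathsf w$ of a path consists of one step or two consecutive steps. Define
$$a_{\mathsf w}=\frac{(\Delta_1)_{ij}}{\Phi_{ij}}\ \text{ for }j\to i,\qquad a_{\mathsf w}=\frac{(\Delta_2)_{ij}}{\Phi_{ij}\Phi_{jj}}\ \text{ for }j\to j\to i,$$
and let $a_{\mathsf w}=0$ for other windows. To obtain $Y_t$, multiply each path weight by the sum of $\prod a_{\mathsf w}$ over all families of windows with no common steps.

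A window overlaps at most five windows, including itself. The second-order part of this multiplier is thus
$$\frac12\Big(\sum_{\mathsf w}a_{\mathsf w}\Big)^2-\frac12\sum_{\mathsf w,\mathsf w'\text{ overlapping}}a_{\mathsf w}a_{\mathsf w'}\ge-\frac52\sum_{\mathsf w}a_{\mathsf w}^2 .$$
Hence, entrywise, $Y_t^{(2)}\ge-\frac52Y_t^{(1)}[\Delta']$. Here $\Delta'$ has entries $(\Delta_1)_{ij}^2/\Phi_{ij}$ and $(\Delta_2)_{ij}^2/(\Phi_{ij}\Phi_{jj})$. The copies are delayed main signals and obey the same inequality. Pairing with the nonnegative unperturbed response and using (20) and (17),
$$\langle\tilde y^{(2)},\bar y\rangle\ge-\tfrac52\langle\Delta'\bar x,P_0\Phi\bar y\rangle\ge-C\|\Delta\|_F^2 .$$
This proves (23). By (21)–(23), the quadratic Taylor term of $J$ is at least $(\frac12-Cq)\|\Delta\|_F^2$. A sufficiently small $q$ proves (i). ∎

### D. Analysis for the Learning Graph

*Proof of Theorem 4:* Before time $T$, a change of $K_i$ cannot affect $\varphi_k$ for $k\notin\mathcal B(i,T)$. Therefore
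$$\nabla_{K_i}J_{U,T}=\nabla_{K_i}J_{\mathcal V,T}\qquad\text{if }U\supseteq\mathcal B(i,T). \tag{24}$$

(i). Put $F'=A-BK'$. Finite range gives $\|F'-F\|\le C\max_i\|K_i'-K_i\|$. The Lyapunov inequality at the end of the proof of Theorem 1 persists under such a small perturbation, so $F'$ satisfies (3).

Differentiate $\operatorname{tr}(Q_{K'}F'^t\Sigma_0F'^{t\top})$ in a unit direction supported on block row $i$. The result is a sum of $2t+2$ traces of matrices with rank at most $b$ and norm at most $Ce^{-t/C}$. Sum over $t\ge T$ and apply (24).

(ii). Let $i$ be a main agent. A dot denotes differentiation with respect to $(\Delta_1)_{ii}$ at zero. The derivative of the response matrix $\Phi^t$ is
$$E_t=\sum_{s<t}\Phi^s\mathbf e_i\mathbf e_i^\top\Phi^{t-1-s}\ge0 .$$
Since $\dot J=0$, differentiating the part of the cost from time $T_0\ge2$ onward, using (19), gives
$$-\dot J_{\mathcal V,T_0}\ge2q\sum_{t>T_0}\operatorname{tr}(E_t^\top\Phi^t)-Cq\sum_{t\ge T_0-1}p_t .$$
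The entries of the main block of $E_t$ sum to $t\rho^{t-1}$. For $t\ge\tau$, Lemma 5 bounds every entry of the main block of $\Phi^t$ below by $\rho^t/N$. The times $\tau\le t\le2\tau$ therefore contribute at least $\tau^2/(CN)=1/C$ to the first sum. The second sum is $O(T_0^{-6/5}+N^{-1/2})$.

Consequently, there is $c_2>0$ such that
$$\dot J_{\mathcal V,T_0}\le-2c_2 \tag{25}$$
for every sufficiently large fixed $T_0$ and all sufficiently large $N$.

At time $t$, the cost $\varphi_k$ is a bounded combination of products $y_j(t')y_{j'}(t'')$, with $j,j'\in\mathcal B(k,1)$ and $|t'-t|,|t''-t|\le1$. The derivative of the expectation of such a product is at most
$$p_{t-1}\sum_{s\le t}\big((\Phi^s)_{ji}+(\Phi^s)_{j'i}\big).$$
Summing over $k\in U$ gives, for $T\ge T_0$,
$$|\dot J_{U,T}-\dot J_{U,T_0}|\le C\sum_{T_0\le t<T}p_{t-1}\sum_{s\le t}\min(1,|U|p_s).$$
The inner sum is at most $t+1$. It is also at most $C(N^{5/11}+|U|\tau/N)$. Use the first bound on the polynomially decaying part of $p_{t-1}$, and either bound on the remaining part. This gives
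$$|\dot J_{U,T}-\dot J_{U,T_0}|\le CT_0^{-1/5}+C\min\Big(\frac{T^2}N,\ N^{-1/22}+\frac{|U|}N\Big).$$
Fix $T_0$ large. Under the hypotheses of (ii), with a sufficiently large constant, the right side is at most $c_2$ and $U\supseteq\mathcal B(i,T_0)$. Then (24) and (25) yield $\dot J_{U,T}\le-c_2$. ∎

## References

[1] G. Jing, H. Bai, J. George, A. Chakrabortty, and P. K. Sharma, "Asynchronous distributed reinforcement learning for LQR control via zeroth-order block coordinate descent," arXiv:2107.12416.

[2] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," ICML, 2018.

[3] J. Bu, A. Mesbahi, M. Fazel, and M. Mesbahi, "LQR through the lens of first order methods: Discrete-time case," arXiv:1907.08921.

[4] Y. Li, Y. Tang, R. Zhang, and N. Li, "Distributed reinforcement learning for decentralized linear quadratic control: A derivative-free policy optimization approach," *IEEE Trans. Autom. Control*, 2022.

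[5] G. Qu, A. Wierman, and N. Li, "Scalable reinforcement learning of localized policies for multi-agent networked systems," arXiv:1912.02906.

[6] J. Olsson, R. Zhang, E. Tegling, and N. Li, "Scalable reinforcement learning for linear-quadratic control of networks," arXiv:2401.16183.

[7] Y. Yan and Y. Shen, "Distributed policy gradient for linear quadratic networked control with limited communication range," arXiv:2403.03055.

[8] S. Shin, Y. Lin, G. Qu, A. Wierman, and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," arXiv:2204.05551.

[9] R. Zhang, W. Li, and N. Li, "On the optimal control of network LQR with spatially-exponential decaying structure," arXiv:2209.14376.

[10] C. Zhou and J. Matias, "Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis," arXiv:2610.11699.

[11] M. Kashyap and L. Lessard, "Guaranteed stability margins for decentralized linear quadratic regulators," arXiv:2304.07576.

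[12] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," arXiv:1112.4011.

[13] H. Hao, P. Barooah, and P. G. Mehta, "Stability margin scaling laws for distributed formation control as a function of network structure," arXiv:1005.0351.

[14] P. Brunovský, "A classification of linear controllable systems," *Kybernetika*, vol. 6, 1970.

[15] H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon, *Schrödinger Operators*. Springer, 1987.

[16] K.-O. Widman, "Hölder continuity of solutions of elliptic systems," *Manuscripta Math.*, vol. 5, 1971.

[17] F. W. Gehring, "The $L^p$-integrability of the partial derivatives of a quasiconformal mapping," *Acta Math.*, vol. 130, 1973.

[18] D. Wei, "Diffusion and mixing in fluid flow via the resolvent estimate," arXiv:1811.11904.

[19] M. Colombo, M. Coti Zelati, and K. Widmayer, "Mixing and diffusion for rough shear flows," arXiv:2009.12268.
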